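# Self-Targeting Candidates in Higher Dimensions: The Minimax Warm-Start Mixing Time for Self-Concordant Targets, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-targeting Metropolis-Hastings algorithm builds its candidate from the shape of the target π at the current point. We determine, up to logarithmic factors, how quickly such an algorithm can converge from a warm start in dimension $d$, when the candidate uses the value, gradient and Hessian of $\log\pi$, and $-\log\pi$ is self-concordant with constant $M\le1$. In the worst case the answer is $1+M^2d^2$ steps. A Metropolis-adjusted local linearization attains this rate, with no dependence on any condition number. No other candidate using the same information improves on it, whether or not it is Gaussian or affine invariant, under any reversible acceptance rule. We also show that the adjusted tangent linearization is not geometrically ergodic for a quartic example of Stramer and Tweedie. A modification retains the warm-start rate and converges geometrically from every point, for every target in the class.

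**Keywords:** Metropolis-Hastings algorithms, local linearization, stochastic Newton, self-concordance, mixing times, minimax lower bounds, geometric ergodicity

## 1. Introduction

The Metropolis-Hastings (M-H) algorithm simulates a density $\pi\propto e^{-U}$ by drawing $y$ from a candidate density $q(x,y)$ and accepting it with probability

$$\alpha(x,y)=\min\Big\{1,\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\Big\}.\tag{1}$$

Stramer and Tweedie (1999) proposed *self-targeting* candidates, whose mean and variance both adjust to π. These come from linearizing, as in Ozaki (1992), a diffusion with stationary law π. Their theorems are qualitative and one-dimensional, and the extension to higher dimensions is only sketched. Candidates of this kind are now common in many dimensions, notably stochastic Newton (Martin *et al.* (2012)) and the simplified manifold Langevin algorithm (Girolami and Calderhead (2011)).

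The hope behind them is that a candidate which reads the local curvature needs no prior knowledge of the scale or shape of π. In this paper we ask how far that hope can be realized. We work in the class for which Newton's method has such a guarantee in optimization.

**Condition S(M):** $U$ is $C^3$ on an open convex set $\Omega\subseteq\mathbb R^d$, tends to infinity at the boundary of Ω, and has $\int_\Omega e^{-U}<\infty$. Its Hessian $H(x)$ is positive definite, and

$$|\nabla^3U(x)[v,v,v]|\le 2M\|v\|_x^3,\qquad\text{where }\ \|v\|_x^2=v^{\mathsf T}H(x)v.$$

This is self-concordance (Nesterov and Nemirovskii (1994)). It is unchanged by affine maps, so it permits arbitrarily bad conditioning. The case $M=0$ is Gaussian, and $M=1$ includes logarithmic barriers. We use three standard consequences. The function $(U'')^{-1/2}$ is $M$-Lipschitz along every line; we have

$$|\nabla^3U(x)[a,b,c]|\le2M\|a\|_x\|b\|_x\|c\|_x;\tag{2}$$

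and if $s=M\|y-x\|_x<1$, then $y\in\Omega$ and

$$(1-s)^2H(x)\preceq H(y)\preceq(1-s)^{-2}H(x).\tag{3}$$

Write $p(x)=H(x)^{-1}\nabla U(x)$, $\lambda(x)=\|p(x)\|_x$ and $\hat x=x-p(x)$. For $0<h\le\infty$ our candidate is

$$Q_h(x,\cdot)=N\big(e^{-h}x+(1-e^{-h})\hat x,\ (1-e^{-2h})H(x)^{-1}\big).\tag{4}$$

This is the local linearization of the Langevin diffusion whose diffusion matrix is frozen at $2H(x)^{-1}$. The choice $h=\infty$ gives stochastic Newton. We write $P_h$ for the M-H kernel, $r_h(x)$ for its rejection probability, and $\bar h=\min(h,1)$.

We compare $P_h$ with every *second-order algorithm*. Such an algorithm consists of a measurable candidate kernel $Q$, which may depend on $d$ and $M$, and for each $U$ a π-reversible kernel $P_U$ with

$$P_U(x,dy)\le Q\big(x,U(x),\nabla U(x),H(x);dy\big),\qquad y\ne x.\tag{5}$$

The additive constant in $U$ is arbitrary. The acceptance rule may use complete knowledge of π.

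A law μ is *$W$-warm* if $\mu\le W\pi$, and we put $\|\mu-\pi\|=\sup_A|\mu(A)-\pi(A)|$. Let $T(d,M)$ be the least number of steps within which some second-order algorithm brings every 8-warm law to distance at most $1/4$ from π, for all targets satisfying S(M). Our main result, Theorems 4.2 and 5.1 together, is that for $d\ge2$ and $0\le M\le1$,

$$c\Big(1+\frac{M^2d^2}{\log^6d}\Big)\le T(d,M)\le C\big(1+M^2d^2\log d\big),\tag{6}$$

and that a lazy version of $P_h$ achieves the upper bound. Here and below $c$ and $C$ are positive universal constants, which may change between occurrences.

The closest earlier upper bounds concern Dikin walks (Kannan and Narayanan (2012), Kook and Vempala (2024)) and preconditioned Langevin algorithms (Srinivasan *et al.* (2025)). Under self-concordance alone, that theory uses steps of variance order $d^{-3}$, and it obtains larger steps from further conditions on the metric. Chen and Kook (2026) prove $d^2$ bounds for weighted Dikin walks. Chewi *et al.* (2020) show that the Newton-Langevin diffusion converges at a rate independent of the strictly log-concave target, in continuous time.

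Known lower bounds treat particular algorithms or families of candidates (Chewi *et al.* (2021), Lee *et al.* (2021), Wu *et al.* (2022), Brown and Jones (2022)). We know of no earlier one for all the algorithms (5) on self-concordant targets.

Section 2 shows why acceptance cannot be controlled at every point. Sections 3 and 4 prove the upper bound and Section 5 the lower bound. Section 6 treats arbitrary starting points, for which our bound is larger and is not claimed to be sharp.

## 2. A Difficulty in the Tails: An Example

In their Section 9, Stramer and Tweedie consider

$$U(x)=x_1^4+x_2^4+x_1^2x_2^2+x_1^2+x_2^2,\tag{7}$$

and state without proof that the adjusted local linearization is exponentially ergodic. Along any line of unit speed, $U''=a(t-t_0)^2+m$ with $a\le12$ and $m\ge2$. Hence $(U'')^{-1/2}$ has slope at most $2\sqrt a/(3\sqrt3\,m)\le2/3$, and S(2/3) holds.

**PROPOSITION 2.1.** *Let $U$ be a polynomial of degree four with positive definite Hessian. Suppose its quartic part $U_4$ has positive definite Hessian away from the origin. Then for every $0<h\le\infty$ we have $r_h(x)\to1$ as $|x|\to\infty$, and $P_h$ is not geometrically ergodic.*

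**Proof:** Euler's identities give $p(x)=x/3+O(1)$ and $x^{\mathsf T}\nabla^2U_4(x)x=12U_4(x)$. Put $s=(2+e^{-h})/3$, so that $1-e^{-2h}=3(1-s)(3s-1)$. For a fixed value of the standard normal noise, the candidate is $y=sx+O(1)$, and the mean of $Q_h(y,\cdot)$ is $s^2x+O(1)$. The logarithm of the ratio in (1) is therefore

$$\Big[1-s^4-\frac{6s^2(1-s^2)^2}{1-e^{-2h}}\Big]U_4(x)+O(|x|^3)=-\frac{(1-s^2)(1-s)^3}{3s-1}U_4(x)+O(|x|^3).$$

This tends to $-\infty$, so $r_h(x)\to1$. Theorem 5.1 of Roberts and Tweedie (1996) then excludes geometric ergodicity. ■

The tangent linearization of the ordinary Langevin diffusion has mean $x-H^{-1}(I-e^{-hH/2})\nabla U$ and covariance $H^{-1}(I-e^{-hH})$. In the tails of (7) these differ from those of $Q_\infty$ by exponentially small terms. The same proof gives the log ratio $-\frac5{243}U_4(x)+O(|x|^3)$, so the statement about (7) fails for the tangent form of the scheme. We make no claim about secant forms. For related analyses of Ozaki candidates, see Roberts and Stramer (2002) and Durmus *et al.* (2017).

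## 3. Linking the Candidate to Its Time Reversal

We therefore bound moments of $r_h$ under π. Controlling acceptance in stationarity is the strategy of Chewi *et al.* (2021), Wu *et al.* (2022) and Chen *et al.* (2023), and Chen and Kook (2026) likewise control it only on a set of high probability. Our tool is an interpolation which uses only three derivatives of $U$ and is exact for Gaussian targets.

Throughout this section S(M) holds, $k\ge2$ is an even integer, and $n=d+k$. The sublevel sets of $U$ are compact in Ω. We use cutoffs $\chi=\chi_0(U/R)$, where $\chi_0$ is smooth and nonincreasing, equals 1 on $(-\infty,1]$, and vanishes on $[2,\infty)$.

**LEMMA 3.1.** $\|\lambda\|_{L^k(\pi)}\le\sqrt n+2Mn$.

**Proof:** By (2), $\operatorname{div}p\le d+2Md\lambda$ and $p\cdot\nabla\lambda^2\le2\lambda^2+2M\lambda^3$. Also $p\cdot\nabla U=\lambda^2$, so that $p\cdot\nabla\chi\le0$. Integration by parts gives

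$$\int\chi\lambda^k\pi=\int\operatorname{div}(\chi\lambda^{k-2}p)\,\pi\le\int\chi\big(n\lambda^{k-2}+2Mn\lambda^{k-1}\big)\pi.$$

By Hölder's inequality, $a=(\int\chi\lambda^k\pi)^{1/k}$ satisfies $a^2\le n+2Mna$. Now let $R\to\infty$. ■

**THEOREM 3.2.** *Under S(M), for all $0<h\le\infty$ and even $k\ge2$,*

$$\|r_h\|_{L^k(\pi)}\le CM(d+k)\sqrt{k\bar h}.$$

**Proof:** We may assume $M\sqrt{\bar hn}\le1$, since otherwise the bound is trivial. We may also assume $h<\infty$, since the remaining case follows by Fatou's lemma.

Draw $m$ from π, and then draw $x\sim Q_t(m,\cdot)$ and $y\sim Q_{h-t}(m,\cdot)$ independently. As $t$ runs from 0 to $h$, the density of $(x,y)$ moves from $\pi(x)q_h(x,y)$ to $\pi(y)q_h(y,x)$. We bound its speed.

Put $\beta_1=e^{-t}$ and $\beta_2=e^{-(h-t)}$. We separate the starting point $u$ from the point $m$ of linearization. Let $f_1$ and $f_2$ be the densities, at $x$ and $y$ respectively, of

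$$N\big(\mu_i,(1-\beta_i^2)H(m)^{-1}\big),\qquad\mu_i=\beta_iu+(1-\beta_i)\hat m.$$

These are Ornstein-Uhlenbeck transition densities. Hence $\partial_tf_1=\mathcal Lf_1$ and $\partial_tf_2=-\mathcal Lf_2$, where $\mathcal L=\operatorname{tr}(H(m)^{-1}\nabla_u^2)-(u-\hat m)\cdot\nabla_u$. Define

$$w=H(m)^{-1}\nabla_u\log\frac{f_1}{f_2}=\frac{\beta_1(x-\mu_1)}{1-\beta_1^2}-\frac{\beta_2(y-\mu_2)}{1-\beta_2^2}.$$

Then $\partial_t(f_1f_2)=\operatorname{div}_u(f_1f_2w)-f_1f_2\,(u-\hat m)^{\mathsf T}H(m)w$. At $u=m$ we have $H(m)(u-\hat m)=\nabla U(m)$, and so

$$\pi\,\partial_t(f_1f_2)=\operatorname{div}(\pi f_1f_2w)-\pi f_1f_2A,\qquad A=\operatorname{div}_mw+w\cdot\nabla_m\log(f_1f_2).\tag{8}$$

Here div is the total divergence along $u=m$, whereas the derivatives in $A$ hold $u$ fixed.

To evaluate $A$ at a given $m$, choose linear coordinates in which $H(m)=I$, and write $T=\nabla^3U(m)$. Set

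$$\xi_1=\frac{x-\mu_1}{\sqrt{1-\beta_1^2}},\quad\xi_2=\frac{y-\mu_2}{\sqrt{1-\beta_2^2}},\quad c_i=\frac{\beta_i}{\sqrt{1-\beta_i^2}},\quad e_i=\sqrt{\frac{1-\beta_i}{1+\beta_i}}\le\sqrt{\bar h}.$$

Given $m$, the vector $\xi=(\xi_1,\xi_2)$ is standard normal, and $w=c_1\xi_1-c_2\xi_2$. The derivative of $m\mapsto\hat m$ is the matrix $T[p]$. Differentiating the Gaussian densities, we find

$$A=\operatorname{tr}T[w]-\tfrac12\sum_iT[w,\xi_i,\xi_i]+\sum_ie_iT[w,p,\xi_i]-(c_1e_1-c_2e_2)\operatorname{tr}T[p].$$

The first two terms are odd in ξ, and the last term cancels the mean of the third. Thus $\mathsf E[A\mid m]=0$. Moreover, by (2),

$$|\nabla_\xi A|\le CM(c_1+c_2)\big(d+|\xi|^2+\sqrt{\bar h}\,\lambda(m)|\xi|\big).$$

We apply, conditionally on $m$, the Gaussian inequality $\|f-\mathsf Ef\|_k\le C\sqrt k\,\||\nabla f|\|_k$ (Pisier (1986)). Lemma 3.1 gives $\sqrt{\bar hn}\,\|\lambda\|_k\le3n$, and therefore

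$$\|A\|_k\le CMn\sqrt k\,(c_1+c_2).\tag{9}$$

Now let $J_t(x,y)=\int\chi^k\pi f_1f_2\,dm$, with $u=m$ and $R$ large. By (8),

$$\partial_tJ_t=-\int\chi^k\pi f_1f_2\,\big(A+k\,w\cdot\nabla\chi/\chi\big)\,dm.$$

Jensen's inequality gives

$$k\,\|\partial_tJ_t^{1/k}\|_{L^k(dx\,dy)}\le\|A\|_k+k\|w\cdot\nabla\chi\|_k.$$

Since $|w\cdot\nabla\chi|\le C\lambda\|w\|_m/R$, the last term is at most $(c_1+c_2)/R$ times a number independent of $t$ and $R$. Also $\int_0^hc_i\,dt=\arccos(e^{-h})\le2\sqrt{\bar h}$.

As χ has compact support, $J_t$ tends pointwise to $\chi(x)^k\pi(x)q_h(x,y)$ as $t\downarrow0$, and to its transpose as $t\uparrow h$. Integrate in $t$, apply Fatou's lemma at the endpoints, and let $R\to\infty$. With (9) this yields

$$k\,\big\|[\pi(x)q_h(x,y)]^{1/k}-[\pi(y)q_h(y,x)]^{1/k}\big\|_{L^k(dx\,dy)}\le CMn\sqrt{k\bar h}.$$

Finally $1-\alpha\le k(1-\alpha^{1/k})$. So the left side bounds the $L^k$ norm of $1-\alpha$ under $\pi(x)q_h(x,y)$, and hence, by Jensen's inequality, that of $r_h$ under π. ■

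## 4. Convergence from a Warm Start

We now use the standard conductance argument. Isoperimetric inequalities for self-concordant Hessian metrics are known (Gopi *et al.* (2023), Kook and Vempala (2024)). We include a proof of the form we need.

**LEMMA 4.1.** *Assume S(M) with $M\le1$, and let $P$ be π-reversible. Let $G\subseteq\Omega$ and $\rho\le1$. Suppose that $\|P(x,\cdot)-P(y,\cdot)\|\le1-a$ whenever $x,y\in G$ and $\|y-x\|_x\le\rho$. Then for $\pi(B)\le1/2$,*

$$\int_BP(x,B^c)\,\pi(dx)\ge\frac a4\Big(\frac\rho{24}\pi(B)-\pi(G^c)\Big).$$

**Proof:** Let $S_1,S_2,S_3$ partition Ω, with $\|y-x\|_x\ge\rho$ for all $x\in S_1$ and $y\in S_2$. We first claim that

$$\pi(S_3)\ge\tfrac\rho3\,\pi(S_1)\pi(S_2).\tag{10}$$

We may take $S_1$ and $S_2$ compact. By the localization lemma (Kannan *et al.* (1995), Corollary 2.2), it suffices to prove (10) on a line segment, for a probability density $\mu\propto e^{-U-\psi}$ with ψ convex.

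Fix a point $t$ of the segment and put $b=U''(t)^{1/2}$. Orient the line so that $U+\psi$ has a nonnegative subgradient at $t$. Since $U''(t+\tau)\ge b^2/(1+b\tau)^2$, we have $\mu(t+\tau)\le\mu(t)(1+b\tau)e^{-b\tau}$ for $\tau\ge0$. One of the two tails at $t$ therefore has mass at most $2\mu(t)/b$.

In the arc length $ds=(U'')^{1/2}dt$, this implies $\int|f-f(t_0)|\,d\mu\le2\int|df/ds|\,d\mu$, where $t_0$ is the median. The sets $S_1$ and $S_2$ are at arc distance at least $\log(1+\rho)\ge\rho\log2$. Taking $f=\min\{1,\operatorname{dist}(\cdot,S_1)/(\rho\log2)\}$ proves (10).

Now let $S_1=\{x\in B\cap G:P(x,B^c)<a/2\}$ and $S_2=\{y\in B^c\cap G:P(y,B)<a/2\}$. These are separated as required. If $\pi(S_1)\le\pi(B)/2$ or $\pi(S_2)\le\pi(B^c)/2$, then $\pi(S_3)\ge\pi(B)/2$. Otherwise (10) gives $\pi(S_3)\ge\rho\pi(B)/24$. By reversibility, the flow out of $B$ is at least $\frac a4\pi(S_3\cap G)$. ■

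**THEOREM 4.2.** *Assume S(M) with $M\le1$. Given $W\ge1$ and $0<\varepsilon<1/2$, put $k=2\lceil C\log(2dW/\varepsilon)\rceil$ and choose $h$ with*

$$\bar h=\min\Big\{1,\frac{c}{M^2k(d+k)^2}\Big\}.$$

*Then, from any $W$-warm law, the chain $\frac12(I+P_h)$ is within ε of π at all times*

$$t\ge C\big(1+M^2k(d+k)^2\big)\log(2W/\varepsilon).$$

**Proof:** Let $n=d+k$ and $G=\{r_h\le1/8,\ \lambda\le e(\sqrt n+2Mn)\}$. For $c$ small, Lemma 3.1, Theorem 3.2 and Markov's inequality give $\pi(G^c)\le2e^{-k}$.

Take $x,y\in G$ with $\|y-x\|_x\le\rho=c'\sqrt{\bar h}$, and use coordinates with $H(x)=I$. By (3), $H(y)=I+O(M\rho)$ in operator norm, and $\nabla U(y)=\nabla U(x)+y-x+O(M\rho^2)$. Hence $|\hat y-\hat x|\le CM\rho(\lambda(x)+1)$. Pinsker's inequality for two Gaussians gives

$$\|Q_h(x,\cdot)-Q_h(y,\cdot)\|\le C\Big(\frac\rho{\sqrt{\bar h}}+\sqrt{\bar h}\,M\rho(\lambda(x)+1)+M\rho\sqrt d\Big).$$

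Since $Mn\sqrt{\bar h}\le1$, the right side is at most $Cc'$, and we choose $c'$ to make it at most $1/4$. Lemma 4.1 then applies to $P_h$ with $a=1/2$.

Put $s=\varepsilon/(2W)$. For $C$ large, our choice of $k$ ensures $48e^{-k}/\rho\le s$. The flow of the lazy chain out of any $B$ with $\pi(B)\le1/2$ is then at least $\Phi(\pi(B)-s)$, where $\Phi=\rho/384$. By Lovász and Simonovits (1993), a lazy reversible chain with this property is within $Ws+W(1-\Phi^2/2)^t$ of π after $t$ steps from a $W$-warm law. ■

In particular, when $M(d+k)\sqrt k$ is below a universal constant we may take $h=\infty$. Lazy stochastic Newton then mixes in $O(\log(W/\varepsilon))$ steps.

## 5. No Second-Order Candidate Does Better

**THEOREM 5.1.** *Let $d\ge2$ and $0\le M\le1$. For every second-order algorithm there are a smooth $U$ on $\mathbb R^d$ satisfying S(M), and an 8-warm law μ, such that*

$$\|\mu P_U^t-\pi\|>\tfrac14\qquad\text{for all integers }\ 0\le t\le cM^2d^2/\log^6d.$$

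*Moreover $U$ can be chosen with $H(x)\preceq2H(y)$ for all $x,y$.*

We perturb a Gaussian by a small random field and hide the result behind a random change of coordinates. The algorithm cannot tell the perturbation from the change of coordinates. Its candidate is thus correlated with the perturbation at $x$, but not with that at a distant $y$, and this asymmetry forces rejection. Random potentials were used against particular algorithms by Vogrinc and Kendall (2021). The averaging over coordinates is the Hunt-Stein argument (Bondar and Milnes (1981)).

**Proof:** We may assume that $d$ is large and $M^2d^2\ge\log^6d$. Otherwise, for small $c$, only $t=0$ is involved and a Gaussian target suffices. Matrix and tensor norms below are operator norms.

*Step 1: The targets.* Let $N=\lceil2\log_2d\rceil+1$ and $n=\lfloor d/N\rfloor$. For large constants $C_1,C_2,C_3$ put

$$\delta=\frac{C_1\sqrt{\log d}}n,\qquad\eta=C_2\delta\sqrt{d\log d},\qquad\ell=\frac\eta M,\qquad\ell_*=C_3\ell\sqrt{\log d}.$$

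Then η has order $d^{-1/2}\log^2d$. Also $d^{-1/2}\le\ell\le\sqrt d$ and $\delta\ell^2=O((\log d)^{-1/2})$.

Let $F$ be the smooth centred Gaussian field with covariance $\delta^2\ell^4\exp(-|u-v|^2/2\ell^2)$. At any point, $\nabla F\sim N(0,\delta^2\ell^2I)$ is independent of $E=\nabla^2F$. The entries $E_{ij}$, $i<j$, are independent $N(0,\delta^2)$ variables, and are independent of the diagonal.

Let $\tilde F(u)=\chi_0(|u|/(2\sqrt d))F(u)$, with $\chi_0$ as in Section 3, and set $V(u)=|u|^2/2+\tilde F(u)$. Write $\pi_V\propto e^{-V}$.

For $j\le3$, consider the process $\nabla^jF(u)[e,\dots,e]$, indexed by $|u|\le4\sqrt d$ and $|e|=1$. Its standard deviation is at most $C\delta\ell^{2-j}$. Its canonical metric is at most $C\delta\ell^{2-j}(|u-u'|/\ell+|e-e'|)$. Dudley's entropy bound shows that its expected supremum in absolute value is at most $C\delta\ell^{2-j}\sqrt{d\log d}$. By Leibniz's rule and Markov's inequality, for large $C_2$ the event

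$$\mathcal G=\big\{\sup_u\|\nabla^j\tilde F(u)\|\le\eta\ell^{2-j},\ \ 0\le j\le3\big\}$$

has probability at least $3/4$. On $\mathcal G$ we have $\|\nabla^2V-I\|\le\eta$ and $\|\nabla^3V\|\le M$. So $V$ satisfies S(M) and the Hessian comparison in the theorem, as do all its affine transforms.

Let ϕ be the standard normal law. Jensen's inequality gives $(\int e^{-\tilde F}d\phi)^{-2}\le\int e^{2\tilde F}d\phi$, and hence

$$\mathsf E\int(d\pi_V/d\phi)^2\,d\phi\le e^{8\delta^2\ell^4}=1+o(1).\tag{11}$$

*Step 2: Hiding the coordinates.* Let Γ be the group of pairs γ consisting of an affine map, whose matrix is upper triangular with positive diagonal, and a real number $c_\gamma$. We present the algorithm with $U(x)=V(\gamma x)+c_\gamma$, and describe its moves in the coordinates $u=\gamma x$, $v=\gamma y$.

Write $\nabla^2V(u)=R^{\mathsf T}R$, with $R$ the upper triangular Cholesky factor, and put $g=R^{-\mathsf T}\nabla V(u)$. Let $\omega(V,u)\in\Gamma$ consist of the map $w\mapsto u+R^{-1}w$ and the number $-V(u)$. By uniqueness of the Cholesky factor, $\omega(U,x)=\gamma^{-1}\omega(V,u)$, and $(U,x)$ has the same $g$ as $(V,u)$. The information given to $Q$ in (5) is exactly the pair $(\omega(U,x),g)$.

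On $\mathcal G$, and for $|u|\le2\sqrt d$, the element $\omega(V,u)$ lies in a fixed compact set. The group Γ is solvable, hence amenable. By Reiter's condition (see Bondar and Milnes (1981)), it carries a probability law which changes by at most $d^{-100}$ in total variation under right translation by any element of that compact set.

Draw $\gamma^{-1}$ from this law, independently of $F$. At a cost of $d^{-100}$ in probability, we may then replace $\omega(U,x)$ by an independent draw from the same law. The candidate becomes

$$v=u+z,\qquad z=R^{-1}w,\qquad w\sim\kappa(g,\cdot),\tag{12}$$

for a fixed kernel κ.

*Step 3: A test for the direction of time.* Split the coordinates into consecutive blocks $I_1,\dots,I_N$. Each has size $n$, except that the last may be larger. Fix $j<N$. Write $I=I_j$, let $B$ and $J$ be the coordinates before and after $I$, and let $D=B\cup I$. Define the symmetric set of moves

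$$L_j=\big\{(u,v):|u|,|v|\le2\sqrt d,\ \ |z|>\ell_*,\ \ |z_I|<2|z_J|\big\}.$$

At $u$, put $E=\nabla^2F(u)$, $H=\mathrm{Id}+E$, $b=u+\nabla F(u)$ and $a=H_{DD}^{-1}b_D$. Let Π be the orthogonal projection of $\mathbb R^I$ onto $a_I^\perp$, and let $X=\Pi E_{IJ}$. Let $\mathcal A(u,v)$ be the event

$$z_I^{\mathsf T}Xz_J\le-\tfrac14\delta^2n|z_J|^2.$$

We shall show that if $u\sim\phi$ is independent of $F$, and $v$ is given by (12), then

$$\mathsf P\big(\mathcal G\cap L_j\cap\mathcal A(u,v)^c\big)\le2d^{-100},\qquad\mathsf P\big(\mathcal G\cap L_j\cap\mathcal A(v,u)\big)\le2d^{-100}.\tag{13}$$

We never condition on $\mathcal G$. We use only the bounds it implies at the two endpoints, in particular $\|E\|\le\eta$ and $|b|\le3\sqrt d$.

*Step 4: The forward move passes the test.* The vector $b$ is $N(0,\tau^2\mathrm{Id})$, with $\tau^2=1+\delta^2\ell^2$, and is independent of $E$. Let $\mathcal F$ be generated by $b_D$, by $E_{IJ}-X$, and by the entries of $E$ outside the blocks $E_{IJ}$ and $E_{JI}$. Given $\mathcal F$, the columns of $X$ are independent $N(0,\delta^2\Pi)$ vectors, independent of $b_J$.

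Let $R^0$ be the Cholesky factor obtained when $X$ is replaced by zero. On $\{\|E\|\le\eta\}$, this replacement changes the Schur complement $R_{JJ}^{\mathsf T}R_{JJ}=H_{JJ}-E_{JD}H_{DD}^{-1}E_{DJ}$ by $O(\eta^2)$.

Along a path $\Sigma=S^{\mathsf T}S$, the Cholesky factor satisfies $\dot S=\mathcal T(S^{-\mathsf T}\dot\Sigma S^{-1})S$, where $\mathcal T$ keeps the upper triangle and halves the diagonal. The map $\mathcal T$ has norm $O(\log d)$ (Kwapień and Pełczyński (1970)). Thus

$$\|R_{JJ}-R^0_{JJ}\|\le C\eta^2\log d.\tag{14}$$

Solving $R^{\mathsf T}g=b$ gives

$$g_D=R_{DD}^{-\mathsf T}b_D,\qquad g_J=R_{JJ}^{-\mathsf T}(b_J-E_{JD}a).$$

Here $g_D$ is $\mathcal F$-measurable. So is $E_{JD}a$, because $X^{\mathsf T}a_I=0$. Its norm is $O(\eta\sqrt d)$ on the set $\mathcal K=\{\|E\|\le\eta,\ |b_D|\le3\sqrt d\}$.

Given $\mathcal F$ and $X$, the vector $g_J$ is Gaussian. By (14), on $\mathcal K$, replacing $R_{JJ}$ by $R^0_{JJ}$ changes its mean by $o(1)$ and its covariance by $o(1)$ in Frobenius norm. The likelihood ratio of the original Gaussian to the new one therefore has second moment at most 2.

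Let $\mathsf P^0$ be the model in which this replacement is made in the formula for $g_J$ only. (On the $\mathcal F$-measurable event where $R^0$ is undefined, set $g=0$.) By the Cauchy-Schwarz inequality, $\mathsf P\le(2\mathsf P^0)^{1/2}$ for events within $\mathcal K$ that are determined by $\mathcal F$, $X$ and $w$.

Under $\mathsf P^0$, $w$ and $X$ are conditionally independent given $\mathcal F$. Put $f=R_{II}^{-1}w_I$ and $e=(R^0_{JJ})^{-1}w_J$. Given $\mathcal F$ and $w$, we have $Xe\sim N(0,\delta^2|e|^2\Pi)$. So outside an event of probability $d^{-200}$,

$$|Xe|^2\ge\tfrac12\delta^2n|e|^2,\qquad f\cdot Xe\le C\delta\sqrt{\log d}\,|f||e|.\tag{15}$$

On $\mathcal K$, (14) gives $|z_J-e|\le C\eta^2(\log d)|z_J|$. Also

$$R_{II}^{-1}R_{IJ}=(R_{II}^{\mathsf T}R_{II})^{-1}\big(E_{IJ}-E_{IB}H_{BB}^{-1}E_{BJ}\big)=E_{IJ}+O(\eta^2).$$

Since $Rz=w$, it follows that $z_I=f-E_{IJ}z_J+O(\eta^2|z_J|)$. On $L_j$ this gives $|f|\le3|z_J|$. Using $E_{IJ}^{\mathsf T}X=X^{\mathsf T}X$ and (15), we obtain

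$$\begin{aligned}z_I^{\mathsf T}Xz_J&=f\cdot Xe-|Xe|^2+O(\eta^3\log d)|z_J|^2\\&\le\big(C\delta\sqrt{\log d}-\tfrac13\delta^2n+C\eta^3\log d\big)|z_J|^2.\end{aligned}$$

Now $\delta n=C_1\sqrt{\log d}$ and $\eta^3\log d=o(\delta^2n)$. So $\mathcal A(u,v)$ holds when $C_1$ and $d$ are large. This proves the first bound in (13).

*Step 5: The reversed move fails the test.* Condition on $u$, $\nabla F(u)$, $\nabla^2F(u)$ and $w$. This fixes $v$, and by (12) $w$ carries no further information about $F$.

Divide first derivatives of $F$ by $\delta\ell$ and second derivatives by δ. The distinct derivatives at one point then have covariance at least the identity. Their covariances with the derivatives at a point at distance $s\ell$ are at most $C(1+s)^4e^{-s^2/2}$ in absolute value. There are at most $2d^2$ of them, and on $\mathcal G$ their values at $u$ are at most $d$ in absolute value.

Gaussian regression and Pinsker's inequality now show the following. If $|z|>\ell_*$ and $C_3$ is large, the conditional law of $(\nabla F(v),\nabla^2F(v))$ is within $d^{-100}$ of its unconditional law.

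Under the unconditional law, the block $E_{IJ}$ at $v$ is independent of the projection Π at $v$. On $L_j$, the statistic in $\mathcal A(v,u)$ is therefore, given that projection, centred normal with standard deviation at most $2\delta|z_J|^2$. The event has probability at most $\exp(-\delta^2n^2/128)\le d^{-100}$. This proves the second bound in (13).

*Step 6: Conclusion.* For a given $(F,\gamma)$ with $F\in\mathcal G$, let $\Lambda(du,dv)$ be the law of one stationary transition of $P_U$, in the coordinates $u$. It is symmetric, so

$$\Lambda(L_j)=\Lambda\big(L_j\cap\mathcal A(u,v)^c\big)+\Lambda\big(L_j\cap\mathcal A(v,u)\big).$$

By (5), each term is at most the corresponding probability for the candidate drawn from $u\sim\pi_V$. Let θ be the sum of these candidate probabilities over $j<N$, plus $2\pi_V(|u|>2\sqrt d)$.

Step 2 and (13) bound these probabilities when $u\sim\phi$. The Cauchy-Schwarz inequality and (11) transfer the bounds to $u\sim\pi_V$, giving $\mathsf E[\theta;\mathcal G]\le d^{-10}$. Also (11) gives $\mathsf E\|\pi_V-\phi\|=o(1)$. We can thus fix $(F,\gamma)$ with $F\in\mathcal G$, $\theta\le d^{-9}$ and $\|\pi_V-\phi\|\le1/50$.

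Suppose that $|u|,|v|\le2\sqrt d$ and that $(u,v)$ lies in no $L_j$. Then either $|z|\le\ell_*$, or the norm of $z$ is at least halved each time its leading block is deleted. In the second case $|z_{I_N}|\le4\sqrt d\,2^{-(N-1)}\le\ell_*$. Hence, with $f_i(u)=\min(1,\max(0,u_i))$,

$$\sum_{i\in I_N}\int(f_i(v)-f_i(u))^2\,d\Lambda\le\ell_*^2+d\theta\le2\ell_*^2.$$

Some $i\in I_N$ contributes at most $2\ell_*^2/n$. Since $1-s^t\le t(1-s)$ on $[-1,1]$, the spectral theorem bounds the stationary mean square change of $f_i$ over $t$ steps by $2t\ell_*^2/n$.

Let μ be the target conditioned on $\{u_i\ge1\}$. This set has probability greater than $1/8$, so μ is 8-warm. At time $t$ the chain lies in $\{u_i\le0\}$ with probability at most $16t\ell_*^2/n$, whereas the target gives that set mass at least $0.48$. The distance therefore exceeds $1/4$ for $t\le n/(100\ell_*^2)$. This last quantity has order $M^2d^2/\log^6d$. ■

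The obstruction comes from the lack of memory. On these targets one could compute the Hessian once and keep it as a preconditioner, which leaves a condition number of at most 4. The Metropolis-adjusted Langevin algorithm then mixes from a warm start in $\sqrt d$ steps, up to logarithms (Wu *et al.* (2022)). For $M=1$, a rule that rebuilds its candidate at each point needs nearly $d^2$ steps on some such target.

## 6. Convergence from an Arbitrary Starting Point

We now remove the difficulty of Section 2. Let $Q^0(x,\cdot)=N(x,\sigma^2H(x)^{-1})$ be the Dikin candidate, with $\sigma^2=c/(d+M^2d^3)$. Form the M-H kernels for $Q_h$ and $Q^0$, and in addition reject $y$ unless

$$M\max\{\|y-x\|_x,\|y-x\|_y\}\le1/2.\tag{16}$$

This restriction is symmetric, so the resulting kernels $\hat P_h$ and $\hat P^0$ are reversible. Put $\hat P=\frac12I+\frac14\hat P_h+\frac14\hat P^0$, which is again a second-order algorithm. The treatment of $\hat P^0$ below is the usual Dikin walk argument, restricted to downhill moves.

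**THEOREM 6.1.** *Assume S(M) with $M\le1$, and choose $h$ as in Theorem 4.2. With suitable universal constants,*

*(i) the conclusion of Theorem 4.2 holds for $\hat P$;*

*(ii) $\hat P$ has spectral gap at least $c/(d+M^2d^3)$;*

*(iii) for all $x\in\Omega$ and $0<\varepsilon'<1/2$, we have $\|\hat P^t(x,\cdot)-\pi\|\le\varepsilon'$ whenever*

$$t\ge C(d+M^2d^3)\Big(\log^+\frac{\sqrt{\det H(x)}}{\pi(x)}+d\log\frac{2d}{\bar h}+\log\frac1{\varepsilon'}\Big).$$

**Proof:** (i) A draw from $Q_h(x,\cdot)$ has $\|y-x\|_x\le\bar h\lambda(x)+\sqrt{2\bar h}\,|\xi|$, with ξ standard normal. Let $G$ be as in the proof of Theorem 4.2. For $x\in G$ and $c$ small, we get $M\|y-x\|_x\le1/4$ with probability at least $15/16$, and then (16) follows from (3). So Lemma 4.1 applies to $\hat P_h$ with $a=3/8$, and the rest of that proof is unchanged.

(ii) If $\|y-x\|_x\le3\sigma\sqrt d$, then (16) holds. By (3), the log ratio in (1) for $Q^0$ is at least

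$$-\nabla U(x)\cdot(y-x)-C\sigma^2d-CM\sigma d^{3/2}.$$

Such a move is therefore accepted with probability at least $1/2$ whenever $\nabla U(x)\cdot(y-x)\le1/4$.

Let $\|x'-x\|_x\le c'\sigma$, and consider

$$B=\big\{y:\|y-x\|_x\le2\sigma\sqrt d,\ \ \nabla U(x)\cdot(y-x)\le-c'\sigma\lambda(x)\big\}.$$

For small $c'$ we have $Q^0(x,B)\ge1/3$ and $\|Q^0(x,\cdot)-Q^0(x',\cdot)\|\le1/6$. For $y\in B$, (3) gives $\|y-x'\|_{x'}\le3\sigma\sqrt d$ and $\nabla U(x')\cdot(y-x')\le C\sigma^2\sqrt d\le1/4$. So moves into $B$ are accepted with probability at least $1/2$ from both points.

Lemma 4.1 thus applies to $\hat P^0$ with $G=\Omega$, $a=1/12$ and $\rho=c'\sigma$. The conductance of $\hat P$ is at least $c\sigma$, and Cheeger's inequality (Lawler and Sokal (1988)) gives (ii).

(iii) By the last argument, the chain leaves $x$ at each step with probability at least $c$. For either component, the density of an accepted move is at most $\pi(y)q(y,x)/\pi(x)$. By (3) and (16),

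$$q(y,x)\le\big(C/\min(\sigma^2,\bar h)\big)^{d/2}\sqrt{\det H(x)}.$$

The first state different from $x$ is therefore $W_x$-warm, where $\log W_x$ is at most $C$ times the sum of the first two terms in the bracket of (iii). Since $\hat P$ is lazy, (ii) gives

$$\|\hat P^t(x,\cdot)-\pi\|\le(1-c)^{\lfloor t/2\rfloor}+W_x^{1/2}(1-c\sigma^2)^{t/2},$$

and the result follows. ■

## 7. Examples and Limitations

Table 1 collects the results for targets satisfying S(M) with $M\le1$. Logarithmic factors are omitted from the warm-start column.

*Table 1.* Behavior of second-order algorithms.

| Algorithm | Steps from a warm start | Geometrically ergodic | Reference |
|---|---|---|---|
| Lazy $P_h$ | At most $1+M^2d^2$ | Not always | Theorem 4.2, Proposition 2.1 |
| $\hat P$ | At most $1+M^2d^2$ | Always | Theorem 6.1 |
| Any satisfying (5) | At least $1+M^2d^2$ on some target | | Theorem 5.1 |

**Example 1: Gaussian graphical models.** Let $\pi(\Theta)\propto(\det\Theta)^m\exp(-\operatorname{tr}S\Theta)$, with $m\ge1$ and $S$ positive definite. Here Θ ranges over the positive definite matrices with a given pattern of off-diagonal zeros, and $d$ is the number of free entries. Then S(M) holds with $M=m^{-1/2}$. The warm-start bound is $1+d^2/m$ up to logarithms, for every graph and every $S$.

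**Example 2: Logistic regression.** Take a $N(0,I)$ prior, as in Section 8 of Stramer and Tweedie (1999), and covariate vectors of norm at most 2. The function $l(t)=\log(1+e^t)$ satisfies $|l'''|\le l''$, and $H\succeq I$, so S(1) holds. The warm-start bound is $d^2$ up to logarithms, whatever the responses and the number of observations.

The lower bound is a worst-case statement, and these examples may well be easier. It does not cover nonreversible chains, candidates using third derivatives, or candidates that examine π at several points. We have not determined the power of the logarithm in (6), nor the optimal rate from an arbitrary starting point.
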